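# Optimal Error Amplification in String-Stable LTI Predecessor-Following Platoons under Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure sensor fusion reduces an attack on the range sensors of a vehicle to a bounded error, but the attacker may still choose the waveform of that error. We determine how strongly such errors, together with sensor and channel noise, must be amplified in a platoon of $m$ vehicles. In the model of Yang and Lv, we consider all finite-dimensional linear time-invariant (LTI) predecessor-following controllers that are $\mathcal L_2$ string stable and keep a time headway $h$ in steady state. The controllers may depend on $m$ and differ between vehicles. As $m\to\infty$, the optimal platoon-wide $H_\infty$ gain is asymptotic to $2\ln m/(\pi\operatorname{asinh}h)$, and the optimal peak gain is of order $\ln^2m$. For the controller of Yang and Lv, both gains grow at least as $\sqrt m$. If all vehicles share a vehicle-to-vehicle transfer function of degree at most $n\le\ln m$, the optimal orders are $n\,m^{1/(2n+1)}$ and $n^2m^{1/(2n+1)}$. If vehicles may differ, one controller state per vehicle attains both logarithmic orders.

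## I. Introduction

Cooperative adaptive cruise control (CACC) depends on range sensors that can be spoofed from a distance. Yang and Lv [1] fuse redundant sensors and show that, when fewer than half are attacked, the fused error is at most three times the unknown noise bound. They feed the estimate to the CACC law of [2], tune that law for the $H_\infty$ gain of one vehicle, and deduce by induction along the string that all states are bounded. This argument leaves open how the bound depends on the platoon length, and whether a better controller could remove the dependence.

Scaling limits for platoons have mostly been studied for disturbances acting on the vehicles. Integral constraints give string instability for constant spacing [3] and for small time headways [4]. An impossibility result for homogeneous nonlinear controllers without absolute speed measurements is given in [5]. On the positive side, length-independent bounds are available with a time headway and integral action [6], and with a delay-based spacing policy [7]. For attacked links, [8] derives a bound that is uniform in the length when the errors are summable along the string. The closest observation we know is in [9], where bounded spacing excursions are found to produce speed deviations of order $\sqrt m$ behind a steady leader. Logarithmic limits caused by bounded measurement errors are known in clock synchronization [10], in a different model. We know of no earlier determination of the optimal growth over string-stable LTI controllers with a time headway.

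Our lower bounds start from the complementary sensitivity integral used in [3], [4], and from Bode's gain–phase relation [11]. The constructions borrow geometrically spaced time constants from rational approximation [12], [13], a filtered speed in the spacing policy from [14], and deliberate mistuning from [15].

In this paper, we keep the vehicles, measurements and performance outputs of [1]. We optimize over finite-dimensional LTI predecessor-following controllers that are $\mathcal L_2$ string stable and have steady-state headway $h$. We study both norms used in [1], now for the whole platoon. The results, for $m\to\infty$, are as follows.

| Design | $H_\infty$ gain | Peak gain |
|---|---|---|
| Controller of [1], any fixed stabilizing gains | $\Omega(\sqrt m)$ | $\Omega(\sqrt m)$ |
| Best homogeneous design of degree at most $n\le\ln m$ | $\Theta(n\,m^{1/(2n+1)})$ | $\Theta(n^2m^{1/(2n+1)})$ |
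| Best design | $\dfrac{2+o(1)}{\pi\operatorname{asinh}h}\ln m$ | $\Theta(\ln^2m)$ |

The mechanism is that an error of frequency $\omega$ stops accumulating only if the vehicles attenuate it, on average, by an amount proportional to $\omega$. The headway gives a finite budget for this attenuation, which must be shared among about $\ln m$ frequency bands. An attacker who controls the fusion errors of all vehicles can excite every band at once, which costs a second logarithm in the peak gain.

Section II collects preliminary results and Section III describes the platoon. Section IV proves the lower bounds, and Section V constructs controllers that match them. Section VI gives examples and Section VII concludes.

## II. Preliminaries

### A. Notation

The imaginary unit is $j$ and the Euclidean norm is $|\cdot|$. For a stable proper row vector $G(s)$, we write $\|G\|_\infty=\sup_\omega|G(j\omega)|$. We write $\|G\|_1$ for the sum of the $L_1$ norms of its impulse responses, including direct terms. The *logarithmic measure* of $E\subset(0,\infty)$ is $\int_Ed\omega/\omega$.

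The headway $h>0$ and the driveline constant $\tau>0$ are fixed. Positive constants $c,C$ may change between lines. They depend only on $h$, $\tau$ and, in Section V, the feedback gains.

**Definition 1.** A stable, proper, real rational function $\Gamma$ is *admissible* if $\|\Gamma\|_\infty\le1$ and $\Gamma(s)=1-hs+O(s^2)$ as $s\to0$.

### B. Gain and phase

We use the Calderón–Zygmund weak-type inequality [16, Ch. II]. Let $\kappa$ be odd and $C^1$ away from $0$, with $|\kappa(t)|\le1/|t|$ and $|\kappa'(t)|\le1/t^2$. Then, for $g\in L_1(\mathbb R)$, the set where $|\mathrm{p.v.}\,\kappa*g|>\delta$ has Lebesgue measure at most $C_0\|g\|_{L_1}/\delta$, where $C_0$ is an absolute constant.

For an admissible $\Gamma$, define
$$
\varphi(\omega)=-\ln|\Gamma(j\omega)|,\qquad F(\omega)=\frac2\pi\int_0^\omega\frac{\varphi(y)}{y^2}\,dy,\qquad f(\omega)=h-\frac{\Gamma(j\omega)^{-1}-1}{j\omega}.
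$$
Part (a) of the next lemma is the classical integral constraint. Part (b) will show that attenuation spent below $\omega$ causes spacing error at $\omega$.

**Lemma 1.** *Let $\Gamma$ be admissible.*

*(a) $F(\infty)\le h$.*

*(b) For $0<\delta\le1/(2h+4)$, there is a set $E$ of logarithmic measure at most $C/\delta$ such that $|f(\omega)|\ge F(\omega)-C\delta$ for all $\omega\in(0,\delta]\setminus E$.*

*Proof:* The function $Y=1-\Gamma$ is bounded and has nonnegative real part in the right half-plane. The Schwarz integral formula gives
$$
\frac{Y(s)}s=\int_0^\infty\frac{y^2\,dM(y)}{y^2+s^2},\qquad M(\omega)=\frac2\pi\int_0^\omega\frac{\operatorname{Re}Y(jy)}{y^2}\,dy. \tag{1}
$$
Letting $s\downarrow0$ shows that $M(\infty)=h$, and hence $0\le Y(\sigma)\le h\sigma$ for $\sigma>0$.

Factor $\Gamma=B\Gamma_o$, where $B$ is stable and all-pass, $\Gamma_o$ has no zeros in the open right half-plane, and $B(0)=\Gamma_o(0)=1$. The same argument applied to $B$ gives $0\le1-B(\sigma)\le h_B\sigma$, where $h_B=-B'(0)\ge0$. For $A\in\{F,M\}$, put
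$$
\tilde A(\sigma)=\int_0^\infty\frac{\sigma^2}{\sigma^2+y^2}\,dA(y).
$$
The Poisson formula for $\Gamma_o$ reads $-\ln\Gamma_o(\sigma)=\sigma\,(F(\infty)-\tilde F(\sigma))$. Letting $\sigma\downarrow0$ gives $F(\infty)+h_B=h$, which proves (a).

Since $0<\Gamma_o(\sigma)\le1$, we have
$$
Y(\sigma)\le-\ln\Gamma_o(\sigma)+1-B(\sigma)\le\sigma\,(h-\tilde F(\sigma)).
$$
By (1), the left side equals $\sigma(h-\tilde M(\sigma))$. Thus $\tilde M\ge\tilde F$. Fubini's theorem gives $\int_0^\infty|\tilde A-A|\,d\omega/\omega\le h\ln2$. By Markov's inequality, $M\ge F-2\delta$ outside a set of logarithmic measure at most $C/\delta$.

The boundary values of (1) are
$$
\frac{Y(j\omega)}{j\omega}=h-M(\omega)+\mathrm{p.v.}\!\int_0^\infty\kappa\Big(\ln\frac y\omega\Big)dM(y)-j\frac\pi2\,\omega M'(\omega),
$$
where $\kappa(t)=\operatorname{sign}(t)/(e^{2|t|}-1)$. This kernel satisfies the hypotheses above. Apply the weak-type inequality to the integral and Markov's inequality to the last term, both in the variable $\ln\omega$. Each term has modulus at most $\delta$ outside a set of logarithmic measure at most $C/\delta$.

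At every remaining $\omega\le\delta$, we have $|Y(j\omega)|\le(h+2)\omega\le\frac12$. Hence $f=h-Y/(j\omega\Gamma)$ differs from $h-Y/(j\omega)$ by at most $2(h+2)^2\delta$. Therefore $|f|\ge M-C\delta$, and (b) follows. ∎

## III. System Description

Vehicles $1,\dots,m$ follow a reference vehicle $0$. All variables are deviations from a steady cruise, and $x_i$ is the position deviation of vehicle $i$. In the Laplace domain, the model of [1] is
$$
d_i=x_{i-1}-x_i,\quad v_i=sx_i,\quad a_i=s^2x_i,\quad(\tau s+1)a_i=u_i,\quad e_i=d_i-hv_i .
$$
Vehicle $i$ knows $v_i$ and $a_i$, and receives
$$
y_i=(d_i,\ v_{i-1}-v_i,\ a_{i-1}-a_i,\ u_{i-1})^\top+w_i .
$$
The first entry of $w_i$ is the fusion error. The other three are sensor and channel noise.

A *design* gives each vehicle a finite-dimensional LTI controller from $(y_i,v_i,a_i)$ to $u_i$ that internally stabilizes it. The predecessor enters the loop of vehicle $i$ only through $\psi(s)x_{i-1}+w_i$, where
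$$
\psi(s)=(1,\ s,\ s^2,\ s^2(\tau s+1))^\top .
$$
Hence there is a stable row vector $G_i$ such that
$$
x_i=\Gamma_ix_{i-1}+G_iw_i,\qquad\Gamma_i=G_i\psi. \tag{2}
$$

**Definition 2.** A design is *admissible* if every $\Gamma_i$ is admissible. It is *homogeneous of degree $n$* if all $\Gamma_i$ are equal and have McMillan degree $n$.

The condition $\|\Gamma_i\|_\infty\le1$ is $\mathcal L_2$ string stability. The condition at $s=0$ says that, without noise, $e_i\to0$ behind a predecessor moving at any constant speed.

**Definition 3.** Let $x_0=0$ and let the initial states be zero. The *$H_\infty$ gain* $\gamma$ is the $H_\infty$ norm from $(w_i)_{i\le m}$ to $(e_i,v_i)_{i\le m}$. The *peak gain* $\beta$ is the supremum of $|e_i(t)|$ and $|v_i(t)|$ over all $i$, all $t$, and all inputs whose entries are bounded by $1$.

As in [1], the signals enter these norms with unit weights.

**Remark 1.** The attacker can shape the fusion error even when the honest sensors have constant errors. Suppose there are three range sensors with noise bound $\bar\nu$, and the two honest ones have errors $+\bar\nu$ and $-\bar\nu$. If the attacked sensor copies either reading, the rule of [1] selects the agreeing pair. The fused error is then any signal with values $\pm\bar\nu$ that the attacker chooses, and such two-valued inputs suffice to attain a peak gain. Every reading stays within its noise bound, so the detection and isolation tests of [1] raise no alarm.

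## IV. Performance Limits under Sensor Attacks

Fix an admissible design. Let $\varphi_i,F_i,f_i$ be the functions associated with $\Gamma_i$. From now on, $\varphi$ and $F$ denote the averages of $\varphi_i$ and $F_i$ over $i=1,\dots,m$. Put
$$
P_{i,k}=\Gamma_i\Gamma_{i-1}\cdots\Gamma_{i-k+1},\qquad P_{i,0}=1,\qquad\omega_0=\frac1{1+\tau}.
$$
For $0<\omega\le\omega_0$, every entry of $\psi(j\omega)$ has modulus at most $1$.

The input $w_i=\psi p_i$ makes the predecessor appear displaced by $p_i$ in all four measurements. By (2), it gives
$$
x_i=\Gamma_i(x_{i-1}+p_i),\qquad v_i=s\sum_{k=1}^iP_{i,k}\,p_{i-k+1}. \tag{3}
$$
The number of vehicles over which an error of frequency $\omega$ survives is measured by
$$
R(\omega)=\big\lfloor\min\{1/\varphi(\omega),\,m/2\}\big\rfloor .
$$

**Lemma 2.** *Every admissible design satisfies*
$$
\gamma\ge\frac1{4e^2}\sup_{0<\omega\le\omega_0}\omega R(\omega),\qquad\beta\ge\frac1{2e^2}\int_0^{\omega_0}R(\omega)\,d\omega .
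$$

*Proof:* Let $1\le k\le R(\omega)$. There are at least $m/2$ products $P_{i,k}$, and each $\Gamma_l$ occurs in at most $k$ of them. Since $\varphi_l\ge0$, the arithmetic–geometric mean inequality gives
$$
\frac1m\sum_{i=k}^m|P_{i,k}(j\omega)|\ge\tfrac12e^{-2k\varphi(\omega)}\ge\frac1{2e^2}. \tag{4}
$$

At $s=j\omega$, take $|p_l|=1$ and $\arg p_l=\sum_{i<l}\arg\Gamma_i(j\omega)$. All terms of $v_i$ in (3) then have the same argument. Since $|v|\ge m^{-1/2}\sum_i|v_i|$ and $|w|\le2\sqrt m$,
$$
\gamma\ge\frac\omega{2m}\sum_{k=1}^m\sum_{i=k}^m|P_{i,k}(j\omega)| .
$$
The first claim follows from (4).

The peak gain to $v_i$ is $\sum_{k=1}^i\|sP_{i,k-1}G_{i-k+1}\|_1$. Multiplying the $k$-th row vector by $\psi(j\omega)$ shows that its norm is at least $\omega|P_{i,k}(j\omega)|$ for every $\omega\le\omega_0$. The frequency may be chosen separately for each $k$. Averaging over $i$ and using (4), with $\sup\emptyset=0$, we get
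$$
\beta\ge\frac1{2e^2}\sum_{k\ge1}\sup\{\omega\in(0,\omega_0]:R(\omega)\ge k\}.
$$
Each supremum is at least the Lebesgue measure of its set, and these measures add up to $\int_0^{\omega_0}R\,d\omega$. ∎

**Theorem 1.** *For all sufficiently large $m$, every admissible design satisfies $\gamma\ge c\ln m$ and $\beta\ge c\ln^2m$.*

*Proof:* Write $\omega=e^u$, where $u$ ranges over $I=[-\ln m,\ln\omega_0]$. This interval has length $T=\ln(m\omega_0)$. Define
$$
Q(u)=\frac{1-e^{-2\varphi(\omega)}+1/m}{\omega}.
$$
If $\varphi\le\frac12$, then $1/(\omega Q)\le\min\{1/\varphi,m\}$. Otherwise $1/(\omega Q)<2$. In both cases $1/(\omega Q)\le2R+2$. Lemma 1(a) and Lemma 2 therefore give
$$
\int_IQ\,du\le\pi h+1,\qquad\sup_I\frac1Q\le8e^2\gamma+2,\qquad\int_I\frac{du}Q\le4e^2\beta+2. \tag{5}
$$
Put
$$
X_1=\Big(\int_IQ\,du\Big)\sup_I\frac1Q,\qquad X_2=\Big(\int_IQ\,du\int_I\frac{du}Q\Big)^{1/2}.
$$
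We have $X_1\ge T$ directly, and $X_2\ge T$ by the Cauchy–Schwarz inequality. The result follows from (5). ∎

These bounds are tight only if $Q$ is roughly constant. A homogeneous design of low degree cannot achieve that.

**Theorem 2.** *For all sufficiently large $m$ and $1\le n\le\ln m$, every admissible homogeneous design of degree at most $n$ satisfies*
$$
\gamma\ge c\,n\,m^{1/(2n+1)},\qquad\beta\ge c\,n^2m^{1/(2n+1)} .
$$

*Proof:* Keep the notation of the previous proof and let $J=2n+1$. The function $\omega Q=1+1/m-|\Gamma(j\omega)|^2$ is a ratio of two polynomials in $\omega^2$. Each has degree at most $n$, and neither vanishes at $0$. For a root $z$ with $|z|=e^{2u_0}$,
$$
\Big|\ln|e^{2u}-z|-2\max\{u,u_0\}\Big|\le-\ln\big(1-e^{-2|u-u_0|}\big).
$$
The right side has integral $\pi^2/6<2$ over $\mathbb R$. Thus $\ln Q=\Lambda+\mathcal E$, where $\int|\mathcal E|\,du\le2J$ and $\Lambda$ is piecewise linear with at most $2n$ corners. The factor $1/\omega$ in $Q$ makes every slope of $\Lambda$ an odd integer, so every slope has modulus at least $1$.

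Split $I$ into $J$ intervals, some possibly empty, on which $\Lambda$ is linear. Let the $k$-th have length $t_k$, and let $\varepsilon_k$ be the integral of $|\mathcal E|$ over it. The numbers $\xi_k=t_k-1-\varepsilon_k$ have mean at least $T/J-3$.

If $t_k\ge1$, let $U_k$ and $V_k$ be the unit subintervals at the ends where $\Lambda$ is largest and smallest, respectively. Jensen's inequality gives
$$
\int_{U_k}Q\,du\int_{V_k}\frac{du}Q\ \ge\ \exp\Big(\int_{U_k}\ln Q\,du-\int_{V_k}\ln Q\,du\Big)\ \ge\ e^{\xi_k}.
$$
If $t_k<1$, then $e^{\xi_k}<1$. Summing over $k$, with Cauchy–Schwarz for $X_2$, and then using convexity, we obtain
$$
X_1+J\ge\sum_ke^{\xi_k}\ge Je^{T/J-3},\qquad X_2+J\ge\sum_ke^{\xi_k/2}\ge Je^{(T/J-3)/2}.
$$
For large $m$, we have $J\le3T\le3\min\{X_1,X_2\}$. Also $e^{T/J}\ge\omega_0m^{1/J}$. Hence $X_1\ge cJm^{1/J}$ and $X_2^2\ge cJ^2m^{1/J}$. Now apply (5), noting that $\gamma,\beta\ge1$ for large $m$ by Theorem 1. ∎

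So far only the speeds have been used. The exact constant also depends on the spacing errors.

**Theorem 3.** *Uniformly over admissible designs, as $m\to\infty$,*
$$
\gamma\ge\frac{2-o(1)}{\pi\operatorname{asinh}h}\,\ln m .
$$

*Proof:* We may assume that $c\ln m\le\gamma\le\ln^2m$. Fix a small $\delta>0$, and take $m$ large in terms of $\delta$. Let $\omega\in I_\delta=[m^{\delta-1},\delta]$ be a frequency at which no $\Gamma_i$ vanishes, and put
$$
g_i=\sqrt{1+\min\{|f_i(\omega)|,h\}^2}.
$$

In (3) at $s=j\omega$, we have $e_i+p_i=-f_iv_i$. The triangle inequality gives, for every $p\in\mathbb C^m$,
$$
\omega^2\sum_ig_i^2|x_i|^2\le\hat\gamma^2\sum_i|p_i|^2,\qquad\hat\gamma:=1+|\psi(j\omega)|\,\gamma\le(1+C\delta)\gamma. \tag{6}
$$
Choose recursively $p_1=1$ and $p_{i+1}=\lambda g_ix_i$, where $\lambda=(1-\delta)\omega/\hat\gamma$. Substituting in (6) gives
$$
\sum_ig_i^2|x_i|^2\le\frac{\hat\gamma^2}{\delta\omega^2}\le m^2 .
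$$
In particular $|x_m|\le m$. Since $x_1=\Gamma_1$ and $x_{i+1}=\Gamma_{i+1}(1+\lambda g_i)x_i$, this means that
$$
\sum_{i<m}\ln(1+\lambda g_i)-m\varphi(\omega)\le\ln m .
$$
For large $m$, we have $\lambda g_i\le\delta$ and $(1+\ln m)/m\le\delta\lambda$ throughout $I_\delta$. It follows that
$$
\omega F'(\omega)=\frac{2\varphi(\omega)}{\pi\omega}\ge\frac{2(1-C\delta)}{\pi\gamma}\cdot\frac1m\sum_{i=1}^mg_i. \tag{7}
$$

Let $E_i$ be the set given by Lemma 1(b) for $\Gamma_i$. Let $\varepsilon(\omega)$ be the fraction of indices $i$ with $\omega\in E_i$, so that $\int\varepsilon\,d\omega/\omega\le C/\delta$. Outside $E_i$ we have $g_i\ge\sqrt{1+F_i^2}-C\delta$. On $E_i$ we have $g_i\ge1\ge\sqrt{1+F_i^2}-h$. By convexity,
$$
\frac1m\sum_ig_i\ge\sqrt{1+F^2}-C\delta-h\varepsilon .
$$
Insert this in (7), divide by $\omega\sqrt{1+F^2}$, and integrate over $I_\delta$. Since $F$ is nondecreasing with values in $[0,h]$,
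$$
\operatorname{asinh}h\ \ge\ \frac{2(1-C\delta)}{\pi\gamma}\Big((1-C\delta)\ln m-\frac C\delta\Big).
$$
Let $m\to\infty$ and then $\delta\to0$. ∎

**Remark 2.** The inputs in these proofs consist mainly of fusion error, because $\psi(j\omega)\to(1,0,0,0)^\top$ as $\omega\to0$. If the other three channels are made more accurate by any fixed factor, the proofs apply with a smaller $\omega_0$, and the constant in Theorem 3 is unchanged.

## V. Control

Fix gains $\mathbf k=(k_p,k_d,k_{dd},1)$ for which
$$
\chi(s)=\tau s^3+(1+k_{dd})s^2+k_ds+k_p
$$
is Hurwitz, and let $L=\mathbf k/\chi$. Give each vehicle a filter $\Gamma_i=1-Y_i$ of the form
$$
Y(s)=\sum_{l=1}^n\alpha_l\frac{\sigma_ls}{1+\sigma_ls},\qquad\alpha_l,\sigma_l>0,\quad\bar\alpha:=\sum_l\alpha_l\le1,\quad\sum_l\alpha_l\sigma_l=h. \tag{8}
$$
The impulse response of $1-Y$ is a probability measure with mean $h$. The filter is therefore admissible, and it is string stable in every $\mathcal L_p$ norm. We use the controller
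$$
u_i=\Gamma_i\,\mathbf ky_i-k_p\frac{Y_i}s\,v_i-Y_i\,(k_dv_i+k_{dd}a_i). \tag{9}
$$
Its entries share the denominator of $\Gamma_i$, so it has a realization with $n$ states. The choice $n=1$, $\alpha_1=1$, $\sigma_1=h$ is the controller of [1], [2].

The total feedback from $x_i$ to $u_i$ in (9) is $-(k_p+k_ds+k_{dd}s^2)$. The closed-loop characteristic polynomial is thus $\chi$ times the denominator of $\Gamma_i$, which is Hurwitz. Since $\mathbf k\psi=\chi$, we obtain
$$
x_i=\Gamma_i(x_{i-1}+Lw_i). \tag{10}
$$

A product of filters (8) has a useful probabilistic form. Let each factor independently select the lag $1/(1+\sigma_ls)$ with probability $\alpha_l$, and no lag with probability $1-\bar\alpha$. The product of the filters is the expected product of the selected lags. For $P_{i,k}$, define
$$
Z_{i,k}=\min\Big\{1,\ \min_\sigma\frac1{\sigma\sqrt{r_\sigma}}\Big\},
$$
where $\sigma$ runs over the selected time constants and $r_\sigma$ is the number of times $\sigma$ is selected. If no lag is selected, $Z_{i,k}=1$.

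**Lemma 3.** *For the design (8)–(9),*
$$
\gamma\le\|L\|_\infty+\sup_{\omega>0}\ \omega\,|L(j\omega)|\,g(\omega)\sum_{k=0}^{m-1}\max_i|P_{i,k}(j\omega)|, \tag{11}
$$
$$
\beta\le C+C\sum_{k=0}^{m-1}\max_i\mathbb E\,Z_{i,k}, \tag{12}
$$
*where $g(\omega)=\max_i\big(|\Gamma_i|^2+|Y_i/s-h\Gamma_i|^2\big)^{1/2}\big|_{s=j\omega}\le1+2h$. Each filter also satisfies*
$$
1-|\Gamma(j\omega)|\ge\Big(1-\frac{\bar\alpha}2\Big)\operatorname{Re}Y(j\omega),\qquad\operatorname{Re}Y(j\omega)=\sum_l\frac{\alpha_l\,\omega^2\sigma_l^2}{1+\omega^2\sigma_l^2}. \tag{13}
$$

*Proof:* Put $\zeta_i=x_{i-1}+Lw_i=\sum_{k=0}^{i-1}P_{i-1,k}Lw_{i-k}$. By (10),
$$
v_i=\Gamma_i\,s\zeta_i,\qquad e_i=(Y_i/s-h\Gamma_i)\,s\zeta_i-Lw_i .
$$
Here $\|\Gamma_i\|_1=1$ and $\|Y_i/s\|_1=h$. The norm of a matrix is at most the sum, over its diagonals, of the largest modulus on each diagonal. This gives (11).

For (12), it suffices to show that $\|sLP_{i,k}\|_1\le C\,\mathbb EZ_{i,k}$. Condition on the selected lags, each of which has $L_1$ norm $1$. The derivative may be placed on $L$, at cost $\|sL\|_1$. It may instead be placed on $r$ equal lags, whose impulse response is a gamma density. This density is unimodal, and Stirling's bound shows that its maximum is at most $1/(\sigma\sqrt r)$. Hence $\|s(1+\sigma s)^{-r}\|_1\le2/(\sigma\sqrt r)$. Taking the best choice and then the expectation proves (12).

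Finally, each function $\sigma_ls/(1+\sigma_ls)$ has squared modulus equal to its real part on the imaginary axis. Cauchy–Schwarz gives $|Y|^2\le\bar\alpha\operatorname{Re}Y$. Then (13) follows from $1-|\Gamma|\ge\frac12(1-|\Gamma|^2)=\operatorname{Re}Y-\frac12|Y|^2$. ∎

We use two further facts below: $(1+\omega)|L(j\omega)|$ is bounded and tends to $0$ as $\omega\to\infty$, and $\operatorname{Re}Y(j\omega)$ increases with $\omega$.

### A. One state per vehicle

**Theorem 4.** *Let $m\ge2$, $J=1+\lceil\log_2m\rceil$ and $\sigma_l=2^lh$ for $0\le l<J$. Give vehicle $i$ the controller (9) with*
$$
\Gamma_i(s)=\frac{1+(\sigma_l-h)s}{1+\sigma_ls},\qquad l=i\bmod J .
$$
*This design is admissible, with $\gamma\le C\ln m$ and $\beta\le C\ln^2m$.*

*Proof:* The filter of type $l$ has the form (8), with a single lag of weight $\alpha_l=2^{-l}$. Any $k$ consecutive vehicles contain each type at least $\lfloor k/J\rfloor$ times.

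Let $\eta(\omega)$ be the largest value of $1-|\Gamma(j\omega)|$ over the $J$ types. The sum in (11) is at most $\min\{m,J/\eta\}$. There are three cases.

- If $\omega<1/\sigma_{J-1}$, then $\omega m\le1/h$.
- If $1/\sigma_{J-1}\le\omega\le1/h$, then some type has $\omega\sigma_l\in[1,2]$, and (13) gives $\eta\ge h\omega/5$.
- If $\omega>1/h$, then type $0$ gives $\eta\ge1/4$.

Hence $\gamma\le CJ$.

Let $N_l$ be the event that $\sigma_l$ is never selected in $P_{i,k}$. Considering the smallest $l$ for which $N_l$ occurs, if there is one, we get
$$
Z_{i,k}\le\mathbf 1_{N_0}+\sum_{l=1}^{J-1}\frac{\mathbf 1_{N_l}}{\sigma_{l-1}}+\frac1{\sigma_{J-1}} .
$$
We have $\Pr(N_l)\le(1-\alpha_l)^{\lfloor k/J\rfloor}$, and these bounds sum over $k\ge0$ to $J/\alpha_l$. Since $\alpha_l\sigma_{l-1}=h/2$, the sum in (12) is at most $J+2J^2/h+1/h$. ∎

### B. Homogeneous designs

**Theorem 5.** *For $1\le n\le\ln m$, there is an admissible homogeneous design of degree $n$ with*
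$$
\gamma\le C\,n\,m^{1/(2n+1)},\qquad\beta\le C\,n^2m^{1/(2n+1)} .
$$

*Proof:* Let $\rho=m^{1/(2n+1)}$, so that $\rho\ge e^{1/3}$. Set $A_l=\rho^{1-2l}$ for $1\le l\le n$, and $A_{n+1}=0$. Take
$$
\alpha_l=A_l-A_{l+1},\qquad\sigma_l=\frac\theta{A_l},\qquad\theta=\frac h{\sum_l\alpha_l/A_l}.
$$
Then (8) holds with $\bar\alpha=1/\rho$. Since $\alpha_l/A_l\in[1/3,1]$, we have $\theta\ge h/n$ and $\alpha_l\sigma_l\ge\theta/3$.

The sum in (11) is at most $\min\{m,2/\operatorname{Re}Y\}$. The bands $\omega\sigma_l\in[1/\rho,\rho]$ cover the interval $[\rho/(\theta m),1/\theta]$, and on it (13) gives $\operatorname{Re}Y\ge\theta\omega/(6\rho)$. Below this interval $\omega m\le\rho/\theta$, and above it $\operatorname{Re}Y\ge1/(6\rho)$. Hence $\gamma\le Cn\rho$.

For (12), reveal the selections one factor at a time. Classify each $k$ by the largest index $l$ selected among the first $k$ factors and by its multiplicity $r$.

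*No selection.* The expected number of such $k$ is at most $1/A_1=\rho$.

*Case $l<n$.* The state $(l,r)$ is reached exactly when the first $r$ selections of index at least $l$ all equal $l$. This has probability $(1-\rho^{-2})^r$, and the state then lasts $1/A_l$ steps on average. The contribution to the sum in (12) is at most
$$
\frac1{\sigma_lA_l}\sum_{r\ge1}\frac{e^{-r/\rho^2}}{\sqrt r}\le\frac{\sqrt\pi\,\rho}\theta .
$$

*Case $l=n$.* Here $r$ is binomial with parameters $k$ and $A_n$, so
$$
\mathbb E\big[r^{-1/2};\,r\ge1\big]\le\Big(\mathbb E\frac2{r+1}\Big)^{1/2}\le\Big(\frac2{(k+1)A_n}\Big)^{1/2}.
$$
Sum over $k<m$ and divide by $\sigma_n$. Since $mA_n=\rho^2$, the contribution is at most $2\sqrt2\,\rho/\theta$.

The total is at most $\rho+3n\rho/\theta\le Cn^2\rho$. ∎

### C. The optimal constant

**Theorem 6.** *Let $n=n(m)$ satisfy $n/\ln m\to\infty$. For fixed $\mathbf k$ and large $m$, there are admissible homogeneous designs (9) of degree $n$ with*
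$$
\gamma\le\|L\|_\infty\,\frac{2+o(1)}{\pi\operatorname{asinh}h}\,\ln m .
$$

*Proof:* Put
$$
\mu=\operatorname{asinh}h,\qquad D=\tfrac14\ln\ln m,\qquad T=\ln m+2D,\qquad\Delta=T/n .
$$
Then $\Delta\to0$. With $S(u)=\sinh(\mu u/T)$, define
$$
\sigma_l=me^{-l\Delta},\qquad\alpha_l\sigma_l=S(l\Delta)-S((l-1)\Delta),\qquad1\le l\le n .
$$
We have $\sum_l\alpha_l\sigma_l=h$ and $\bar\alpha\le Ce^T/(mT)\to0$. Thus (8) holds for large $m$, and $\Gamma(j\omega)=1+o(1)$ uniformly in $\omega$. Writing $\omega=e^u/m$, we have
$$
\frac{Y(j\omega)}{j\omega}=\sum_l\frac{\alpha_l\sigma_l}{1+je^{u-l\Delta}},\qquad\frac{\operatorname{Re}Y(j\omega)}\omega\ge e^{-\Delta}\int_0^T\frac{S'(t)\,dt}{2\cosh(u-t)}. \tag{14}
$$

Suppose first that $D\le u\le T-D$. All estimates are uniform in this range. In the sum in (14), the terms with $|l\Delta-u|\le D$ have total weight $o(1)$. The factor $1/(1+je^{u-l\Delta})$ is $1+O(e^{-D})$ for larger $l$ and $O(e^{-D})$ for smaller $l$. Hence $Y/(j\omega)=h-S(u)+o(1)$, and
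$$
g(\omega)=\sqrt{1+S(u)^2}+o(1).
$$
In the integral in (14), $S'(t)=(1+o(1))S'(u)$ for $|t-u|\le D$. Also $\int_{\mathbb R}dt/(2\cosh t)=\pi/2$ and $S'=(\mu/T)\sqrt{1+S^2}$. By (13),
$$
1-|\Gamma(j\omega)|\ge(1-o(1))\,\frac{\pi\mu\,\omega}{2T}\sqrt{1+S(u)^2}.
$$
The expression under the supremum in (11) is therefore at most $\|L\|_\infty(2+o(1))T/(\pi\mu)$.

If $u<D$, then $\omega m\le e^D=o(T)$. If $u>T-D$, then $\omega\ge e^D\to\infty$, so $\omega|L(j\omega)|\to0$. In that case also $\operatorname{Re}Y(j\omega)\ge\operatorname{Re}Y(j)\ge c/T$, because $\omega=1$ lies in the range already treated. Both outer ranges give $o(T)$ in (11), and $T/\ln m\to1$. ∎

Choosing $\chi=\tau(s+\lambda)^3$ gives
$$
\|L\|_\infty^2=1+\frac{k_d^2+k_{dd}^2+1}{k_p^2}\to1\qquad(\lambda\to\infty).
$$
Combining Theorems 1–6, we obtain the main result.

**Corollary 1.** *As $m\to\infty$, the infima over all admissible designs satisfy*
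$$
\inf\gamma=\frac{2+o(1)}{\pi\operatorname{asinh}h}\,\ln m,\qquad\inf\beta=\Theta(\ln^2m).
$$
*Over admissible homogeneous designs of degree at most $n$, the infima are $\Theta(n\,m^{1/(2n+1)})$ and $\Theta(n^2m^{1/(2n+1)})$, respectively, uniformly for $1\le n\le\ln m$.*

## VI. Numerical Examples

The values below are evaluations of the preceding formulas.

**Example 1.** Consider the controller of [1], for which $\Gamma=1/(1+hs)$, with any fixed stabilizing gains. Use only the range channel, whose entry $L_1$ of $L$ satisfies $L_1(0)=1$. At $\omega=1/(h\sqrt m)$, we have $|\Gamma(j\omega)|^k\ge e^{-1/2}$ for all $k\le m$. By (10),
$$
\beta\ge\sum_{k=1}^m\omega\,|L_1(j\omega)|\,|\Gamma(j\omega)|^k\ge\big(e^{-1/2}-o(1)\big)\frac{\sqrt m}h .
$$
Aligning phases as in Lemma 2 gives half of this bound for $\gamma$. The undetected attack of Remark 1 thus causes speed deviations of order at least $\bar\nu\sqrt m$, with no noise in the other channels.

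**Example 2.** Take the data of [1]: $h=0.5$, $\tau=0.1$, $k_p=0.87$, $k_d=11.1683$ and $k_{dd}=0.0009$. The single-vehicle $H_\infty$ gain reported there is $1.5235$. For $m=100$ and $\omega=0.15$, we have $\omega|L(j\omega)|>0.898$ and $\varphi(\omega)<0.00281$. Phase alignment in (10) and Jensen's inequality give
$$
\gamma\ge\omega|L(j\omega)|\,\frac{m+1}2\,e^{-(m+2)\varphi(\omega)/3}>41 .
$$
Most of this value comes from the relative-speed channel. For this headway, the optimum in Corollary 1 is asymptotically about $1.323\ln m$.

**Example 3.** For $n=1$, Theorem 5 gives every vehicle the filter
$$
\Gamma(s)=\frac{1+h(m^{1/3}-1)s}{1+hm^{1/3}s}.
$$
This design has the same feedback gains and the same number of states as that of [1]. Both of its gains are of order $m^{1/3}$, which by Theorem 2 is optimal among admissible homogeneous designs of degree one.

## VII. Conclusion

A bounded fusion error and string stability together do not give a length-independent guarantee for any finite-dimensional LTI predecessor-following design with a fixed time headway. In the model of [1], the optimal $H_\infty$ gain in this class is asymptotic to $2\ln m/(\pi\operatorname{asinh}h)$, and the optimal peak gain is of order $\ln^2m$. Both orders are attained by one-state controllers whose time constants cycle along the platoon.

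The results are asymptotic, and we do not claim that these controllers are preferable for short platoons. The leading constant of the peak gain is not determined. The lower bounds do not cover nonlinear or time-varying controllers, or controllers that receive more information than in [1].
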